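# Clipped Matching Pursuit & the Optimal Rate of Greedy Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy expansion in a Hilbert space repeatedly selects the atom most correlated with the residual and gives it a coefficient that is never revised. Nelson and Temlyakov asked how fast such an expansion can converge on the convex hull of the dictionary. The best exponent was known to lie between about $0.305$ and $1/2$. We show that it equals a constant $\alpha_\star$ defined by an explicit extremal problem for positive definite functions on the line, and that $0.338<\alpha_\star<0.349$. Gradient norm clipping in the atomic norm converges at the rate $n^{-\alpha_\star+o(1)}$ and is a descent method. The matching lower bound holds for every deterministic rule that computes its coefficients from the history of the run. It uses a dictionary that clips the steps of the rule.

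## 1 Introduction

Klusowski and Siegel [9] recently determined the worst-case rate of matching pursuit on the convex hull of a dictionary. It is $n^{-0.182\ldots}$, far from the rate $n^{-1/2}$ of methods that revise earlier coefficients [1]. In exchange, matching pursuit produces an *expansion*: all its approximants are partial sums of one series.

Part of the loss is due to the stepsize. Coefficients prescribed in advance give every exponent below $1/4$ [17], although the error need not decrease monotonically. Shrinking the matching pursuit step keeps monotonicity and gives exponents above $2/7$ [13], approaching about $0.305$ for small steps (see [9]). Nelson and Temlyakov [13] state the resulting open problem:

> *If the atoms are selected greedily and the coefficients are free, what is the best possible rate of convergence?*

Temlyakov's survey [18, §4.1] asks the same for prescribed coefficients. We answer both questions in Hilbert space.

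Our starting point is the work of Pethick et al. [15]. They view steepest descent and the unconstrained conditional gradient method as two stepsize choices along one direction, and join them by clipping in an arbitrary norm. In the atomic norm these two methods are exactly the two families of expansions above.

Our contributions are as follows.

1. We characterize the optimal exponent $\alpha_\star$ by a one-dimensional extremal problem and prove $0.338<\alpha_\star<0.349$.
2. We show that clipped matching pursuit has every exponent below $\alpha_\star$. So do suitable prescribed coefficients, and so does matching pursuit with a small enough stepsize. In particular, $0.305$ is not sharp.
3. We show that no coefficient rule has an exponent above $\alpha_\star$, even with long steps, negative steps, or knowledge of the horizon.

**Table 1.** Exponents $\alpha$ in the error bound $n^{-\alpha}$, up to an arbitrarily small loss.

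| Method | Coefficient $c_k$ | Previously | This paper |
|---|---|---|---|
| Matching pursuit | $\Vert r^k\Vert_*$ | $=0.182\ldots$ [9, 16] | |
| Shrinkage, $\gamma\to0$ | $\gamma\Vert r^k\Vert_*$ | at least about $0.305$ [9, 13] | $=\alpha_\star$ |
| Prescribed coefficients | $\gamma\rho_k$ | $\ge1/4$ [17] | $=\alpha_\star$ |
| Clipping | $\gamma\min\{\rho_k,\Vert r^k\Vert_*\}$ | | $=\alpha_\star$ |
| Any rule | arbitrary | $\le1/2$ | $\le\alpha_\star$ |

## 2 Preliminaries

Let $H$ be a real Hilbert space with norm $\|\cdot\|$. A *dictionary* $\mathcal D=-\mathcal D$ is a set of unit vectors with dense span. We write $A_1(\mathcal D)$ for its closed convex hull and $\|r\|_*:=\sup_{g\in\mathcal D}\langle r,g\rangle$. A *greedy expansion* of $f\in A_1(\mathcal D)$ has residuals
$$
r^1=f,\qquad g^k\in\operatorname*{arg\,max}_{g\in\mathcal D}\langle r^k,g\rangle,\qquad r^{k+1}=r^k-c_kg^k. \tag{GE}
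$$
As usual, the maximum is assumed to be attained.

**Definition 2.1.** A *rule* is any sequence of maps $(f,g^1,\dots,g^k)\mapsto c_k\in\mathbb R$. It *has exponent $\alpha$* if there is a $C$ such that $\|r^n\|\le Cn^{-\alpha}$ for all $n$, all $H$ and $\mathcal D$, all $f\in A_1(\mathcal D)$, and all choices of maximizers.

This is the notion of rate in [18, §3].

**Observation I.** The set $A_1(\mathcal D)$ is the unit ball of the atomic norm, and $\|\cdot\|_*$ is the dual norm. The gradient of $\frac12\|f-x\|^2$ at the current approximant is $-r^k$, so $g^k$ is the output of the linear minimization oracle over that ball. The steepest descent and unconstrained conditional gradient updates of [15] therefore read
$$
c_k=\gamma\|r^k\|_*, \tag{SD}
$$
$$
c_k=\gamma\rho_k. \tag{uCG}
$$
These are matching pursuit with shrinkage and the expansion with prescribed coefficients.

**Observation II.** Both updates can be measured by the same clock, $t_k:=1+\sum_{i<k}c_i$. Since $r^k\in t_kA_1(\mathcal D)$, we have for all $i,k$
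$$
|\langle r^k,g^i\rangle|\le\|r^k\|_*,\qquad |\langle r^k,r^i\rangle|\le t_i\|r^k\|_*. \tag{1}
$$
For a given clock, these are linear constraints on the dual norms and on the Gram matrix of the residuals. That matrix is also positive semidefinite. We will see that these facts determine the exponent.

## 3 Method

Applying the clipping of [15] in the atomic norm, with a decreasing radius, gives the following method.

> **Algorithm 1: Clipped matching pursuit**
>
> **Input:** target $r^1=f$, stepsize $\gamma\in(0,1]$, parameter $\alpha\in(0,\frac12)$, radii $\rho_k=k^{-1/2-\alpha}$.
>
> For $k=1,2,\dots$
> 1. Choose $g^k\in\operatorname{arg\,max}_{g\in\mathcal D}\langle r^k,g\rangle$.
> 2. Set $c_k=\gamma\min\{\rho_k,\langle r^k,g^k\rangle\}$.
> 3. Set $r^{k+1}=r^k-c_kg^k$.

It is a descent method, since $\|r^{k+1}\|^2=\|r^k\|^2-c_k(2\|r^k\|_*-c_k)$. The two regimes play different roles. Clipped steps advance the clock by a known amount. An unclipped step shows, through (1), that the error is already small, and descent keeps it small.

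## 4 Analysis

Which residual curves decay most slowly? As motivation, consider infinitesimal steps and a self-similar curve $u(t)$ with
$$
\langle u(s),u(t)\rangle=(st)^{-\beta}\,\psi\big(\sqrt{\beta(\beta+1)}\,\log(t/s)\big).
$$
Its largest correlation is $-\frac12\frac{d}{dt}\|u\|^2=\beta t^{-2\beta-1}$. Steps of that order reach time $t$ after about $t^{2\beta+2}$ iterations, which suggests the exponent $\beta/(2\beta+2)$. With $q^2=1+1/\beta$, the constraints (1) become the following conditions.

**Definition 4.1.** Let $q>1$. An even, locally Lipschitz, positive definite function $\psi:\mathbb R\to\mathbb R$ is *$q$-admissible* if $\psi(0)=1$, $\psi(v)=O(e^{-q|v|})$, and
$$
|\psi(v)+q\psi'(v)|\le e^{-qv}\qquad\text{for almost every }v\in\mathbb R. \tag{2}
$$
Let $q_\star$ be the supremum of the $q$ for which such a function exists, and set
$$
\alpha_\star:=\frac1{2q_\star^2},\qquad \beta_\star:=\frac1{q_\star^2-1}.
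$$

For each $q$ this is a convex feasibility problem.

**Proposition 4.2.** We have $0.338<\alpha_\star<0.349$.

All proofs are in the appendix.

### 4.1 Upper bound

**Theorem 4.3.** Let $0<\alpha'<\alpha\le\alpha_\star$.

1. For every $\gamma\in(0,1]$, Algorithm 1 with parameter $\alpha$ has exponent $\alpha'$. So does (uCG) with the same radii.
2. There is a $\gamma_0>0$ such that (SD) has exponent $\alpha'$ for every $\gamma\in(0,\gamma_0]$.

*Remark 4.4.* The choice $\alpha=\alpha_\star$ gives a single descent method with error $n^{-\alpha_\star+o(1)}$. The explicit radii $\rho_k=k^{-0.838}$ already give $o(n^{-1/3})$.

The proof averages the Gram matrix of a slowly converging run over all time scales. In the limit this produces an admissible function.

### 4.2 Lower bound

**Theorem 4.5.** For every $\alpha>\alpha_\star$ there is a $c>0$ with the following property. For every rule there are a Hilbert space, a countable dictionary, a target $f$ that is the midpoint of two atoms, and a run of (GE) such that
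$$
\|r^n\|\ge c\,n^{-\alpha}\qquad\text{for all }n\ge1 .
$$

*Remark 4.6.* The constant does not depend on the rule, so tuning the rule to a horizon does not help. As in Definition 2.1, the rule sees the selected atoms but not the rest of the dictionary, and ties are resolved in the worst way.

The proof turns an admissible function into a polygonal path and makes the residual follow it. Each atom has a large component in a new orthogonal direction. If the rule oversteps, the same atom is returned, with the appropriate sign, until the excess is undone. Progress along the path is thus clipped at a constant multiple of the steepest descent step.

**Corollary 4.7.** The supremum of the exponents of all rules is $\alpha_\star$. The supremum over prescribed coefficient sequences is the same. The optimal exponent of (SD) tends to $\alpha_\star$ as $\gamma\to0$.

## 5 Related work

**Matching pursuit.** The method is also known as projection pursuit and the pure greedy algorithm [6, 12]. Jones [8] proved its convergence. Upper bounds were obtained by DeVore and Temlyakov [1], Konyagin and Temlyakov [10], and Sil'nichenko [16]. Lower bounds for the unshrunk step are due to Livshitz and Temlyakov [11], among others, and finally to Klusowski and Siegel [9]. Comparing residuals at two times as in (1), building the dictionary along with the run, and passing to a self-similar limit all come from this line of work. We add the systematic use of positive definiteness and a construction that works against every rule.

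**Other coefficients.** The closest upper bounds are in [13, 17]. Spivak and Temlyakov [19] give recent estimates for weak and damped variants, including in Banach spaces. Weight decay, which corresponds to the Frank–Wolfe method [15], attains $n^{-1/2}$ [1]. It rescales earlier coefficients and so is not of the form (GE).

**Boosting.** For least squares, (SD) is boosting with shrinkage [5] and (uCG) is forward stagewise regression. Their small-step limit is studied in [3, 7]. Freund, Grigas and Mazumder [4] interpret both as subgradient methods for $\|\cdot\|_*$. Zhang and Yu [20] analyze boosting with a restricted line search, an earlier form of a capped step.

**Worst-case analysis.** Optimizing over Gram matrices is the idea behind performance estimation [2]. Our adversary is a resisting oracle in the sense of Nemirovski and Yudin [14].

## 6 Conclusion

Choosing the coefficients well raises the exponent of a greedy expansion from $0.182\ldots$ to $\alpha_\star$, and no rule goes further. Clipping reaches this exponent while keeping descent.

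We have characterized $\alpha_\star$ exactly, but we do not have a closed form for it. We also do not know whether the $o(1)$ in the exponent can be removed. The Banach space version of the question in [18, §4.1] is not addressed here, since our argument relies on Gram matrices.

# Appendix

## A The extremal problem

By Bochner's theorem, an admissible function has the form $\psi(v)=\mathbb E\cos(vX)$ for a symmetric random variable $X$. Throughout, write
$$
Y(v):=e^{qv}\big(\psi(v)+q\psi'(v)\big),
$$
so that (2) says $|Y|\le1$.

**Lemma A.1.** Let $\psi$ be $q$-admissible and $\beta=1/(q^2-1)$. Then $\psi\in C^2$ and $\mathbb EX^2=1$. On $[0,\infty)$ we have $|\psi(v)|\le\beta e^{-qv}$, and $G(v):=\beta e^{-qv}-\psi(v)$ is nonincreasing. In particular, $q^2\le2$.

*Proof.* Applying (2) at $-v$ gives $-q\psi'(v)\le e^{qv}-\psi(v)=O(v)$ for almost all small $v>0$. Hence $1-\psi(v)=O(v^2)$. Fatou's lemma gives $\mathbb EX^2<\infty$, so $\psi\in C^2$. The function $Y$ has its maximum at $0$, so $0=Y'(0)=q(1+\psi''(0))$ and $\mathbb EX^2=1$.

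Next,
$$
\big(e^{v/q}\psi(v)\big)'=q^{-1}e^{-(q-1/q)v}\,Y(v), \tag{3}
$$
and $e^{v/q}\psi(v)\to0$ as $v\to\infty$. Integrating from $v$ to $\infty$ gives the bound on $|\psi|$ and the identity
$$
e^{v/q}G(v)=q^{-1}\int_v^\infty e^{-(q-1/q)x}(1+Y(x))\,dx .
$$
The right side is nonnegative and nonincreasing, hence so is $G$. Finally, $1=\psi(0)\le\beta$. ∎

**Proof of Proposition 4.2.**

*Upper bound on $q_\star$.* The Fourier series of $\theta^2$ on $[-\pi,\pi]$ gives, for every real $\theta$,
$$
\theta^2\ge\frac{\pi^2}3-4\sum_{j\ge1}\frac{(-1)^{j-1}}{j^2}\cos j\theta .
$$
Put $\theta=vX$ with $v>0$ and take expectations. Write $\psi(jv)=\beta s^j-G(jv)$ with $s=e^{-qv}$. By Lemma A.1, $\sum_j(-1)^{j-1}G(jv)/j^2\ge0$. Therefore
$$
\frac{\pi^2}3-v^2\le4\beta\Big(s-\frac{s^2}4+\frac{s^3}9\Big).
$$
The right side decreases with $q$. For $v=1.15$ the left side exceeds $1.967$. At $q^2=31/21$ we have $\beta=2.1$ and $s<0.2474$, so the right side is below $1.964$. Hence $q_\star^2\le31/21$ and $\alpha_\star\ge21/62>0.338$.

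*Lower bound on $q_\star$.* Let $B$ be the fourfold convolution of the indicator of $[-\frac12,\frac12]$. It is even, log-concave and positive definite, with $B(0)=2/3$. For $z=1.34$,
$$
I:=\int B(x)e^{-z|x|}dx=\frac4{3z}-\frac4{z^3}+\frac{2(3-4e^{-z}+e^{-2z})}{z^4}=0.5863\ldots,
$$
$$
J:=\int B(x)e^{zx}dx=\Big(\frac{\sinh(z/2)}{z/2}\Big)^4=1.3430\ldots
$$
Define $q$ by $1+q^{-2}=4/(3zI)$. Then $q^{-2}=0.6969\ldots$ and $(q^2-1)J=0.5838\ldots<I$. Set
$$
P(x)=\frac qzB\Big(\frac{qx}z\Big),\qquad \psi(v)=\frac1I\int P(x)e^{-q|v-x|}dx .
$$
This $\psi$ is even, positive definite and $O(e^{-q|v|})$, with $\psi(0)=1$. Differentiation gives
$$
I\,Y(v)=-(q^2-1)\int_{-\infty}^vP(x)e^{qx}dx+(q^2+1)e^{2qv}\int_v^\infty P(x)e^{-qx}dx .
$$
Thus $Y\ge-(q^2-1)J/I>-1$. Differentiating again,
$$
I\,Y'(v)=2qe^{qv}\Big[(q^2+1)\int_0^\infty P(v+x)e^{-qx}dx-qP(v)\Big].
$$
The bracket vanishes at $0$ by the definition of $q$. By log-concavity, $P(v+x)/P(v)$ is nonincreasing in $v$ where $P(v)>0$. So the bracket is nonnegative for $v<0$ and nonpositive for $v>0$, which gives $Y\le Y(0)=1$. Hence $\psi$ is $q$-admissible and $\alpha_\star\le q^{-2}/2<0.349$. ∎

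## B Proof of the upper bound

**Lemma B.1.** Let $0<\beta<\bar\beta\le\beta_\star$ and $C_0\ge0$. There are $s\in(0,1)$ and $C$ such that the following holds. Let $U:\mathbb R\to H$ be locally Lipschitz, $E=\|U\|^2$, and $D:\mathbb R\to[0,\infty)$ continuous. Suppose that

- (a) $|\langle U(x),U(y)\rangle|$ and $|\langle U(x),U'(y)\rangle|$ are at most $e^{y-x}D(x)$, for all $x$ and almost all $y$;
- (b) $E(x)\le D(x)\le e^{2x}$ for $x\le0$;
- (c) $(1-s)D(x)\le-\frac12E'(x)+C_0e^{-2\bar\beta x}$ for almost all $x>0$.

Then $E(x)\le Ce^{-2\beta x}$ for all $x\ge0$.

*Proof.* Let $\mathcal U_s$ be the class of pairs $(U,D)$ satisfying (a)–(c), in any Hilbert space. By (c), $E'\le2C_0e^{-2\bar\beta x}$. So $E$ is uniformly bounded, and $E(x)\le\int_{x-1}^xE+O(e^{-2\bar\beta x})$ for $x\ge1$. Define
$$
\beta_s:=\sup\Big\{b:\ \sup_{\mathcal U_s}\int_0^\infty E(x)e^{2bx}dx<\infty\Big\}\ge0 .
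$$
As $s\downarrow0$, $\beta_s$ increases to a limit $\beta_0$. It suffices to show $\beta_0\ge\bar\beta$. Suppose instead that $\beta_0<\bar\beta$.

**Choosing weights.** For large $n$, take $s\le1/n$ with $\beta_s>\beta_0-1/n$. For $M\ge1$ let
$$
w(x)=\min\{e^{2(\beta_0+1/n)x},\,Me^{2(\beta_0-1/n)x}\}.
$$
The integral $Z=\int_{\mathbb R}Ew$ is finite on $\mathcal U_s$. Since $\beta_0+1/n>\beta_s$, monotone convergence lets us choose a pair in $\mathcal U_s$ and an $M$ with $Z\ge n$.

We have $|w'/(2w)-\beta_0|\le1/n$. Multiply (c) by $w$, integrate by parts on $[0,L]$, discard the nonpositive boundary term at $L$, and let $L\to\infty$. Together with (b), this gives $(1-s)\int_{\mathbb R}Dw\le(\beta_0+1/n)Z+O(1)$, uniformly for large $n$. Hence
$$
m_n:=Z^{-1}\int_{\mathbb R}Dw\le\beta_0+o(1).
$$

**Averaging.** Let $V=\sqrt{w/Z}\,U$ and $K_n(v)=\int_{\mathbb R}\langle V(x),V(x-v)\rangle dx$. Then $K_n$ is even and positive definite, with $K_n(0)=1$. We have
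$$
V'=\frac{w'}{2w}V+\sqrt{w/Z}\,U',\qquad \sqrt{w(x)w(x-v)}\le w(x)e^{-\beta_0v+|v|/n}.
$$
By (a) and Fubini's theorem, $K_n$ is locally absolutely continuous, and
$$
|K_n(v)|\le m_ne^{-(\beta_0+1)v+|v|/n},\qquad
|\beta_0K_n(v)+K_n'(v)|\le m_ne^{-(\beta_0+1)v+|v|/n}+\frac1n .
$$

**Passing to the limit.** By Arzelà–Ascoli, a subsequence converges locally uniformly to an even, positive definite, locally Lipschitz $K$ with $K(0)=1$. Both $|K|$ and, almost everywhere, $|\beta_0K+K'|$ are at most $\beta_0e^{-(\beta_0+1)v}$. In particular, $\beta_0\ge1$. The function $\psi(v)=K(v/\sqrt{\beta_0(\beta_0+1)})$ is therefore $q$-admissible with $q^2=1+1/\beta_0>q_\star^2$, a contradiction. ∎

**Proof of Theorem 4.3.** Put $\bar\beta=\alpha/(\frac12-\alpha)$, so that $\bar\beta\le\beta_\star$. Define
$$
u(t)=tf\ \text{ on }[0,1],\qquad u(t)=r^k-(t-t_k)g^k\ \text{ on }[t_k,t_{k+1}].
$$
If $\sum c_k<\infty$, then $\liminf\|r^k\|_*=0$ for the rules in question, because $\sum\rho_k=\infty$. In that case $r^k\to0$ by (1), and we extend $u$ by zero.

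Let $U(x)=u(e^x)$ and $D(x)=e^x\|U(x)\|_*$. Since $u(t)\in tA_1(\mathcal D)$ and $u'(t)\in A_1(\mathcal D)$, conditions (a) and (b) hold. On $(t_k,t_{k+1})$,
$$
-\frac12\frac d{dt}\|u\|^2\ge\|r^k\|_*-c_k,\qquad \|u\|_*\le\|r^k\|_*+c_k .
$$
For Algorithm 1 and (uCG), $t_{k+1}=O(k^{1/2-\alpha})$, so $c_k\le\rho_k=O(t^{-2\bar\beta-1})$ on this interval. Thus (c) holds for every $s$, with a fixed $C_0$. For (SD), it holds with $C_0=0$ whenever $2\gamma\le s$. Given $\beta<\bar\beta$, and $\gamma$ small enough in the case of (SD), Lemma B.1 yields
$$
\|r^k\|\le Ct_k^{-\beta}. \tag{4}
$$

To prove part 1, fix $n\ge2$.

**Case I: $c_k=\gamma\rho_k$ for all $n/2\le k<n$.** This always holds for (uCG). Here $t_n$ is at least a constant times $n^{1/2-\alpha}$, so (4) gives $\|r^n\|=O(n^{-\beta(1/2-\alpha)})$.

**Case II: some step $n/2\le k<n$ is not clipped.** Descent and (1) give
$$
\|r^n\|^2\le\|r^k\|^2\le t_k\|r^k\|_*\le t_k\rho_k=O(n^{-2\alpha}).
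$$

Since $\bar\beta(\frac12-\alpha)=\alpha$, taking $\beta$ close to $\bar\beta$ proves part 1.

For part 2, let $a_k=\|r^k\|^2$. By (1) and (4),
$$
a_k-a_{k+1}\ge\gamma\|r^k\|_*^2\ge\gamma a_k^2/t_k^2\ge c\,a_k^{2+1/\beta}.
$$
So $a_k^{-1-1/\beta}$ grows by at least $c$ per step while $a_k>0$. Hence $\|r^n\|=O(n^{-\beta/(2\beta+2)})$, and this exponent tends to $\alpha$ as $\beta\uparrow\bar\beta$. ∎

## C Proof of the lower bound

### C.1 From an admissible function to a path

We first make (2) strict away from the origin.

**Lemma C.1.** There are values of $q$ arbitrarily close to $q_\star$ that have a $q$-admissible $\psi\in C^\infty$ with $|\psi(v)|\le e^{-cv^2}$ and $|Y(v)|\le e^{-cv^2}$, for some $c>0$.

*Proof.* Let $\psi$ be $q$-admissible with $q$ close to $q_\star$. By Proposition 4.2 we may assume $\beta=1/(q^2-1)\le3$. Take $a<1$ close to $1$, and put $\delta=1-a^2$ and $\tilde q=qa^3$. With $x=qav$, define
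$$
F(v):=(1-\tilde q\delta v)\psi(av)+\tilde qa\psi'(av)=a^4(\psi+q\psi')(av)+\delta(1+a^2-a^2x)\psi(av).
$$
For $v\ge0$, Lemma A.1 gives
$$
e^x|F(v)|\le a^4+\delta\,|1+a^2-a^2x|\min\{e^x,3\}.
$$
If $a^2x\le1+a^2$, comparing Taylor coefficients gives $(1+a^2-a^2x)e^x\le1+a^2+x+\delta x^2/2$, so the right side is at most $e^{\delta x}$. Otherwise it is at most $1+3\delta(x-2)\le e^{\delta x+\delta x^2/6}$. Since $x^2\le2v^2$ and $(1-\delta)x=\tilde qv$,
$$
|F(v)|\le e^{-\tilde qv+\delta v^2/3}\qquad(v\ge0). \tag{5}
$$

To obtain smoothness we truncate $X$. Let $\chi(v)=\mathbb E\cos(vX1_{|X|\le L})$ and $m=\mathbb EX^21_{|X|>L}$, so that $m\to0$ as $L\to\infty$. Set
$$
\tilde\psi(v)=\chi(av)e^{-(\delta+a^2m)v^2/2}.
$$
This is a smooth, even characteristic function of variance $1$, bounded by $e^{-\delta v^2/2}$. Moreover $\tilde\psi+\tilde q\tilde\psi'=e^{-(\delta+a^2m)v^2/2}\tilde F$, where
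$$
\tilde F(v)=\big(1-\tilde q(\delta+a^2m)v\big)\chi(av)+\tilde qa\chi'(av).
$$
For $v\le0$ we have $|\tilde F(v)|\le1+\tilde q|v|\le e^{-\tilde qv}$, which suffices.

For $v\ge0$, use $|\chi-\psi|\le mv^2/2$ and $|\chi'-\psi'|\le mv$. With constants independent of $L$,
$$
\tilde F-F\le Cmv^2(1+v)+\tilde qa^2mv\,(1-\chi(av))\le C'mv^2(1+v).
$$
For $v\ge\frac12$ the same estimates bound $|\tilde F-F|$ by $C'mv^2(1+v)$. On $[0,\frac12]$ we have $\tilde F>0$, because $\tilde\psi+\tilde q\tilde\psi'\ge1-v^2/2-\sqrt2v>0$. With (5), this gives for all $v\ge0$
$$
e^{\tilde qv}|\tilde\psi+\tilde q\tilde\psi'|\le e^{-\delta v^2/6}+C'mv^2(1+v)e^{\tilde qv-\delta v^2/2}.
$$
For small enough $m$, the right side is at most $e^{-\delta v^2/7}$ on $[0,\infty)$. The pair $(\tilde q,\tilde\psi)$ has the required properties. ∎

**Lemma C.2.** Let $\alpha>\alpha_\star$. There are numbers $0<\vartheta<1<R$ with $\log(1/\vartheta)\le2\alpha\log(R/\vartheta)$, a number $\eta>0$, and vectors $(v_j)_{j\ge0}$ in a Hilbert space $H_1$ with the following properties. The vectors $b_j=R^{-j}(v_j-v_{j+1})$ satisfy
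$$
\|b_j\|=\|b_0\|(\vartheta/R)^j,\qquad \langle v_i,b_j\rangle=d_i\,\omega(i-j),\qquad d_i=d_0(\vartheta^2/R)^i>0 .
$$
Here $\omega(0)=\omega(1)=1$, $\omega(2)\ge0.95$, and $|\omega(n)|\le1-2\eta$ for $n\notin\{0,1\}$. Also $\langle v_i,v_0\rangle=O(d_i)$.

*Proof.* Take $(q,\psi)$ from Lemma C.1 with $1/(2q^2)<\alpha$. Then $Y(v)=1-\kappa v^2+O(v^3)$ with $\kappa>0$. For small $h>0$, let $\vartheta=e^{-h/q}$ and choose vectors with
$$
\langle v_i,v_j\rangle=\vartheta^{i+j}\psi((i-j)h).
$$
Let $Y_n$ be the average of $Y(nh-s)$ over $s\in[0,h]$ with weight $e^{(q-1/q)s}$. By (3), for some $c_h>0$ and $n=i-j$,
$$
\langle v_i,v_j-v_{j+1}\rangle=c_h\vartheta^{2i}e^{-(q-1/q)nh}\,Y_n .
$$
The stated identities now hold with
$$
R=e^{(q-1/q)h}\,Y_0/Y_1,\qquad \omega(n)=(Y_0/Y_1)^n\,Y_n/Y_0 .
$$

For fixed $n$ we have $Y_n=1-\kappa h^2(n^2-n+\frac13)+O(h^3)$. Thus $Y_0/Y_1=1+O(h^3)$ and
$$
\omega(n)=1-\kappa h^2n(n-1)+O(h^3).
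$$
For $|n|\ge2$, the Gaussian bound gives $|\omega(n)|\le\exp(Ch^2|n|-ch^2(|n|-1)^2)$. This is at most $e^{-h^2}$ once $|n|$ exceeds a threshold independent of $h$. For small $h$, the expansion handles the finitely many remaining $n$.

Finally, $\log(1/\vartheta)/(2\log(R/\vartheta))\to1/(2q^2)$ as $h\to0$, and $|\langle v_i,v_0\rangle|\le e^{-ch^2i^2}=O(d_i)$. ∎

From now on, constants in $O(\cdot)$ and $\asymp$ depend only on the objects of Lemma C.2. For small $\varepsilon>0$, replace $v_j,b_j,d_j$ by $\varepsilon^2v_j,\varepsilon b_j,\varepsilon^3d_j$. With $\Delta_j=\varepsilon R^j$ and $\varepsilon_j=\varepsilon(\vartheta/R)^j$, we then have
$$
b_j=\frac{v_j-v_{j+1}}{\Delta_j},\qquad \|b_j\|\asymp\varepsilon_j,\qquad \frac{d_j}{\Delta_j}\asymp\varepsilon_j^2,\qquad \langle v_i,v_0\rangle=O(\varepsilon d_i).
$$

A rule need not stop exactly at a vertex, so the path must allow overshoots. Start from $x_0=v_0$, $p_0=b_0$ and $\lambda_0=1$. *Segment $j$* leaves $x_j$ with velocity $-p_j$, passes through $v_{j+1}$, and ends at
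$$
x_{j+1}=v_{j+1}-\theta_jp_j,\qquad \theta_j\in[0,8d_j].
$$
The next velocity is given by $p_{j+1}=\lambda_{j+1}(x_{j+1}-v_{j+2})/\Delta_{j+1}$, where $\lambda_{j+1}$ is chosen so that
$$
\langle x_{j+1},p_{j+1}\rangle=\langle x_{j+1},p_j\rangle. \tag{6}
$$
For $u$ on segment $j$, let $d(u)=\langle u,p_j\rangle$. By (6), this is continuous along the path.

**Lemma C.3.** For all sufficiently small $\varepsilon$, all choices of the $\theta_j$, and all $u$ on segment $j$:

- (P1) $-(1-\eta)d(u)\le\langle u,p_i\rangle\le d(u)$ for every $i$, and $|\langle u,v_0\rangle|\le d(u)$.
- (P2) $\langle u,p_i\rangle\ge0.9\,d(u)$ for $i\in\{j-1,j\}$.
- (P3) $d(u)\asymp d_j$ and $d(u)\le\frac87d_j$. Segment $j$ has duration at least $\Delta_j/2$. The norms $\|p_j\|\asymp\varepsilon_j$ decrease with $j$.

*Proof.* Let $\bar p_j=p_j/\lambda_j$, so that $\bar p_{j+1}=b_{j+1}-\theta_jp_j/\Delta_{j+1}$. We show by induction that $\lambda_j\in[\frac12,\frac32]$ and
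$$
\|\bar p_j-b_j\|=O(\varepsilon_j^3),\qquad \langle v_i,\bar p_j-b_j\rangle=O(\varepsilon_j^2d_i)\quad\text{for all }i. \tag{7}
$$
For small $\varepsilon$, the hypothesis gives $\|p_j\|\le2\|b_j\|$ and $|\langle v_i,p_j\rangle|\le2d_i$. Since $\theta_j/\Delta_{j+1}=O(\varepsilon_j^2)$, (7) follows for $j+1$ with constants independent of $j$. Also $\|x_{j+1}-v_{j+1}\|=O(\varepsilon_{j+1}d_{j+1})$. Using $\omega(0)=\omega(1)=1$,
$$
\frac{\lambda_{j+1}}{\lambda_j}=\frac{\langle x_{j+1},\bar p_j\rangle}{\langle x_{j+1},\bar p_{j+1}\rangle}=1+O(\varepsilon_j^2).
$$
As $\sum_j\varepsilon_j^2=O(\varepsilon^2)$, we get $\lambda_{j+1}=1+O(\varepsilon^2)$. This closes the induction.

It follows that $\|p_j\|=(1+O(\varepsilon^2))\|b_j\|$ and
$$
\langle x_i,p_j\rangle=d_i\big(\omega(i-j)+O(\varepsilon^2)\big),\qquad \langle x_i,v_0\rangle=O(\varepsilon d_i).
$$
Together with (6) and Lemma C.2, this proves (P1) and (P2) at both ends of each segment. They are affine in $u$, so they hold throughout. The same estimates give (P3), since segment $j$ reaches $v_{j+1}$ after time $\Delta_j/\lambda_j$. ∎

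### C.2 A dictionary that clips every rule

**Proof of Theorem 4.5.** Let $\mu=\min\{\eta/8,1/100\}$ and $\nu=1/\sqrt2$. Take $\varepsilon$ small enough for Lemma C.3 and for $\|p_j\|^2\le\mu/6$. One further smallness condition appears in Step 2. None of these conditions depends on the rule.

We work in $H_1\oplus H_2$, where $H_2$ has an orthonormal basis $\xi_0,\xi_1,\dots$. The target is $f=v_0$. It is the midpoint of the two *initial atoms* $v_0\pm\sqrt{1-\|v_0\|^2}\,\xi_0$. The vector $\xi_0$ is not used again.

**The adversary.** Certain residuals, including the first, are called *settled*. A settled residual has the form $r=u+w$, with $u$ on the path and $w\in H_2$. Let $p=p_j$ for the current segment $j$, and put
$$
d=d(u),\qquad \ell=\max\{d+\mu\|w\|,\ \nu\|w\|\}.
$$
Let $\hat w=w/\|w\|$, or $0$ if $w=0$, and let $\xi$ be an unused basis vector. The adversary creates a unit atom $g$ with $\langle r,g\rangle=\ell$:

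- If $\ell=d+\mu\|w\|$, it creates an *advancing atom* $g=p+z$, where $z=\mu\hat w+\sigma\xi$ and $\sigma\ge0.99$ is fixed by $\|g\|=1$.
- Otherwise it creates a *waiting atom* $g=z=\nu(\hat w+\xi)$.

It returns $g$. After each step the residual is $r-\tau g$, where $\tau$ is the net coefficient of $g$ so far. The adversary *accepts* $\tau$ if
$$
\begin{cases}\tau\ge0\ \text{ and }\ \tau-\ell\le\nu\|w-\tau z\| & \text{for an advancing atom},\\ 0\le\tau\le2\ell & \text{for a waiting atom}.\end{cases}
$$
On acceptance, a *move* is complete and the new residual is settled. On rejection, the adversary next returns $\operatorname{sign}(\ell-\tau)g$.

A segment ends with the first move that reaches or passes $v_{j+1}$, and this defines $\theta_j$. If only finitely many segments end, complete the path with zero overshoots.

Let $\mathcal D$ consist of the initial atoms, all created atoms, and their negatives. Let $H$ be its closed span. We must check that every returned atom is a maximizer over this final dictionary.

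**Step 1: advancing moves are clipped.** When an advancing atom is created, $\nu\|w\|\le\ell=d+\mu\|w\|$. Acceptance implies $\tau-\ell\le\ell+\nu\tau$. Hence
$$
\ell\le1.015\,d,\qquad \|w\|\le1.5\,d,\qquad \tau\le7d. \tag{8}
$$
By (P3) and induction, $\theta_j\le8d_j$, so Lemma C.3 applies. Denote values after the move by a superscript $+$. Then $d^+=d-\tau\|p\|^2\ge0.98\,d$.

**Step 2: every settled residual has $\|r\|_*=\ell$.** The initial atoms are covered by (P1). So are atoms created at this residual or later, since their new basis vector is orthogonal to $w$.

For an earlier atom $g'$, let $z'$ be its $H_2$-part and put $y=\langle w,z'\rangle$. We prove three invariants by induction over the moves:

- (I1) If $g'$ is waiting, then $|y|\le\nu\|w\|$.
- (I2) If $g'$ is advancing, then $y\le\mu\|w\|$.
- (I3) If $g'$ is advancing, then $\langle r,g'\rangle\ge-\ell$.

Together with (P1), they give $|\langle r,g'\rangle|\le\ell$.

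*The atom just used.* For a waiting atom, $y^+=\ell-\tau$ and
$$
\|w^+\|^2=\ell^2+(\ell-\tau)^2\ge2(y^+)^2 ,
$$
which is (I1). For an advancing atom, $\|z\|\ge\mu$ gives
$$
y^+=\mu\|w\|-\tau\|z\|^2\le\mu(\|w\|-\tau\|z\|)\le\mu\|w^+\|,
$$
which is (I2). The acceptance condition gives (I3).

*Older atoms, (I1) and (I2).* A move replaces $w$ by $\phi w$ plus a multiple of $\xi$, so $y^+=\phi y$. For a waiting move, $\phi=1-\tau/(2\ell)\in[0,1]$. For an advancing move, $\phi=1-\tau\mu/\|w\|$, and we set $\phi=0$ if $w=0$.

If $\phi\ge0$, both invariants persist because $\|w^+\|\ge\phi\|w\|$. If $\phi<0$, the move is advancing and
$$
|y^+|\le\|z'\|(\tau\mu-\|w\|). \tag{9}
$$
This is at most $\nu\sigma\tau\le\nu\|w^+\|$, giving (I1). For an advancing $g'$, (P3) gives $\|z'\|\le\|z\|$. So (9) is at most $\mu(\tau\|z\|-\|w\|)\le\mu\|w^+\|$, giving (I2).

*Older atoms, (I3).* Write $g'=p_i+z'$, and let $j$ be the current segment after the move.

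First suppose $i\ge j-1$. After an advancing move, $|y^+|\le\max\{\|w\|,\tau\mu\}\le1.5\,d$. By (P2),
$$
\langle r^+,g'\rangle\ge0.9\,d^+-1.5\,d\ge-d^+\ge-\ell^+ .
$$
After a waiting move, $u$ is unchanged and $\langle u,p_i\rangle\ge0$. Therefore
$$
\langle r^+,g'\rangle\ge\phi\langle r,g'\rangle\ge-\phi\nu\|w\|\ge-\ell^+ .
$$

Now suppose $i\le j-2$. By (P1), it suffices to show that $Q:=|y|/d$ is at most $\eta$ after the move. Waiting moves do not increase $Q$. An advancing move with $\phi<0$ gives $Q^+\le8\mu$, by (8) and (9). One with $\phi\ge0$ gives
$$
Q^+\le Q\,\frac{1-2\mu\tau/(3d)}{1-\mu\tau/(6d)}\le Q\,e^{-\mu\tau/(2d)} .
$$
All of segment $i+1$ was traversed after $g'$ was used. Before its first advancing move, $Q\le1.5$ by (8). By (P3), its advancing moves satisfy $\sum\tau/d\ge c_1\varepsilon^{-2}$ for a constant $c_1>0$. From the end of that segment onward, therefore,
$$
Q\le\max\{8\mu,\ 1.5\,e^{-\mu c_1/(2\varepsilon^2)}\}\le\eta ,
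$$
provided $\varepsilon$ is small. This completes Step 2.

**Step 3: after a rejection, $\|r-\tau g\|_*=|\ell-\tau|$.** Let $g'\ne\pm g$ be any atom. If $\tau<0$, Step 2 gives $|\langle r-\tau g,g'\rangle|\le\ell+|\tau|$, as required. Suppose $\tau>0$.

**Case I: $g$ is advancing.** Rejection means $\tau-\ell>\nu\|w-\tau z\|\ge\nu\sigma\tau$, so $\tau>3\ell$. A later waiting atom has absolute correlation at most $\nu\|w-\tau z\|<\tau-\ell$.

For every other $g'$, either $g'\perp\xi$, or $g'$ is a later advancing atom whose new basis vector is orthogonal to $g$. In both cases $|\langle g,g'\rangle|\le\|p_0\|+\mu\le\frac13$. Hence
$$
|\langle r-\tau g,g'\rangle|\le\ell+\tau/3\le\tau-\ell .
$$

**Case II: $g$ is waiting.** Here $\tau>2\ell$ and $r-2\ell g=u-\|w\|\xi$. Against this vector, earlier and initial atoms have absolute correlation at most $d$. Later atoms have at most $\max\{d+\mu\|w\|,\nu\|w\|\}=\ell$. Hence
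$$
|\langle r-\tau g,g'\rangle|\le\ell+(\tau-2\ell)=\tau-\ell .
$$

Steps 2 and 3 show that the interaction is a run of (GE) for $\mathcal D$.

**Step 4: counting iterations.** Fix $n$. Let $r=u+w$ be the most recent settled residual, and let $j$ be its current segment. For every real $\tau$,
$$
\|r-\tau g\|^2\ge\|u\|^2+\|w\|^2-\ell^2\ge\|u\|^2/4 ,
$$
because either $\ell=\nu\|w\|$ or $\ell\le1.015\|p\|\|u\|$. By (P3),
$$
\|r^n\|\ge\frac{\|u\|}2\ge\frac{d(u)}{2\|p_j\|}\ge c_2\vartheta^j .
$$
If $j\ge1$, segment $j-1$ has been completed. By (8) and (P3), this took at least $\Delta_{j-1}/(16d_{j-1})$ moves. Each move uses at least one iteration, so
$$
n\ge c_3(R/\vartheta)^{2j}.
$$
This also holds for $j=0$ if we take $c_3\le1$. The constants $c_2,c_3>0$ do not depend on the rule. Lemma C.2 gives $\vartheta\ge(R/\vartheta)^{-2\alpha}$, and therefore $\|r^n\|\ge c_2c_3^{\alpha}\,n^{-\alpha}$. ∎
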